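# The Trapezoidal Rule Turns a Continuous-Depth Linear Mamba-3 Surrogate into an Exact Kalman Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

The trapezoidal parameter $\lambda$ of Mamba-3 disappears from a known continuum limit of its depth dynamics. We show that $\lambda=1/2$ has an exact role on the token grid. We study a surrogate with linear projections, unit steps and frozen decay gates, without normalization or feedforward blocks, in exact arithmetic. At $\lambda=1/2$, four heads repeated over continuous depth form a nonlinear flow that we solve in closed form for every input sequence. When the tokens encode a Gaussian state space model, the flow outputs the standardized innovations of its Kalman filter, and depth equals the signal-to-noise parameter. Among surrogates without biases, no other constant $\lambda$ gives this output at any width. We then prove two finite-depth bounds that hold at all sequence lengths when the signal covariance has norm at most $\kappa$. For regression in dimension $N$, one head at $\lambda=1/2$ reaches error $\varepsilon$ in $O(\log^2\kappa\,\log^2(2N)/\varepsilon)$ layers. For the full filter, every $\lambda\in(0,1)$ reaches the optimal depth $\Theta(\log\kappa+\log\log(1/\varepsilon))$, using biases and width $N(\kappa\log(1/\varepsilon))^{O(1)}$. With $L$ layers, these rules can match exponentially many terms of the Taylor series of the Bayes predictor. The Euler rules $\lambda\in\{0,1\}$ match at most $L$.

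## 1 Introduction

Mamba-3 writes a fraction $\lambda$ of each token into its state before reading the state, and writes the remainder one step later (Lahoti et al., 2026). At unit steps, $\lambda=1$ gives the usual causal mask, $\lambda=0$ gives the strict mask, and $\lambda=1/2$ gives the trapezoidal rule. Chang et al. (2026) prove that a continuous-depth surrogate has one Volterra limit for all these rules, provided that inputs are smooth and decay and rotation are gradual. In trained models they find that $\lambda$ mostly weights the current token in short-horizon heads. Does the trapezoidal rule give a deep network any computation that the Euler rules do not?

We answer this question for a surrogate with linear projections, unit steps and frozen gates (Section 2). The computation is Kalman filtering. The filter has a nonlinear covariance recursion and dense transitions that do not commute, whereas a head only forms a discounted sum. Yet at $\lambda=1/2$, four heads repeated over continuous depth give the standardized innovations of the filter exactly (Theorem 1). The result needs no smoothness and no limit in the sequence length. The heads preserve the form of the structured mask, and a mask with half its diagonal splits a symmetric matrix into two equal triangles. Together these facts make depth perform a Cholesky factorization. Without biases, no other constant $\lambda$ gives the same output (Proposition 1).

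Section 4 replaces the flow by finitely many layers, in exact arithmetic and under a norm bound on the signal covariance. For regression, a single head with no extra channels needs a depth polylogarithmic in that bound and in the dimension, at fixed accuracy (Theorem 2). For the full filter, a wider network with biases attains the optimal order of depth for every $\lambda\in(0,1)$ (Theorem 3). Neither network depends on the sequence length. Finally, $L$ Euler layers of any width match at most $L$ Taylor terms of the Bayes predictor, against $2^{\Omega(L)}$ for every other constant rule (Theorem 4).

## 2 The rule and the filtering problem

Fix gates $\alpha_1,\dots,\alpha_T\in[0,1]$ and put $\rho_{ij}=\alpha_{j+1}\cdots\alpha_i$, with $\rho_{ii}=1$ and $\rho_{ij}^0=1$. Consider a nonrotating Mamba-3 head with unit steps, constant $\lambda\in[0,1]$, decay $\alpha_i^s$ and state-inputs $a_i$. Its recurrence $h_i=\alpha_i^sh_{i-1}+(1-\lambda)\alpha_i^sa_{i-1}+\lambda a_i$ has the solution

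$$
h_i=\langle a\rangle^{(s)}_i:=\sum_{j\le i}w_{ij}\rho_{ij}^s\,a_j,\qquad
w_{ij}=\begin{cases}1,&j<i,\\ \lambda,&j=i,\\ 0,&j>i.\end{cases}\tag{1}
$$

Each token carries a vector $u_i$, whose dimension is the **width**. A layer computes

$$
F(u)_i=Au_i+\sum_{\text{heads}}\big\langle (W_xu)(W_Bu)^\top\big\rangle^{(s)}_i\,W_Cu_i .\tag{2}
$$

Each head has its own matrices and its own exponent $s\ge0$. All heads share $\lambda$ and the gates.

A **surrogate** embeds each token linearly, applies layers, and ends with a linear readout. A discrete surrogate takes $L$ steps $u\leftarrow u+F_\ell(u)$. A continuous one solves $\dot u=F_t(u)$ on a finite interval, with weights piecewise continuous in $t$. A surrogate **with biases** also embeds a coordinate equal to one. No weight may depend on $T$.

The filtering problem has a hidden state $z_i\in\mathbb R^N$, known features $C_i\in\mathbb R^N$ and scalar observations $v_i$:

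$$
z_i=\alpha_iz_{i-1}+\mathcal N(0,\kappa Q_i),\qquad v_i=C_i^\top z_i+\mathcal N(0,1).\tag{3}
$$

Here $z_0=0$, all noises are independent, and $\kappa>0$ sets the signal level. Let $\hat v_i$ and $\sigma_i^2$ be the mean and variance of $v_i$ given the earlier observations. The Kalman filter computes them through a Riccati recursion for an $N\times N$ covariance. Our target is its **standardized innovation**

$$e_i=(v_i-\hat v_i)/\sigma_i .$$

Token $i$ is the triple $(B_i,C_i,v_i)$, where $B_i=\Pi_iC_i$ and $\kappa\Pi_i$ is the prior covariance of $z_i$. In the stationary model $Q_1=I$, $Q_i=(1-\alpha_i^2)I$, we have $B_i=C_i$, so the tokens need no preprocessing. The **kernel** of a token sequence is the symmetric matrix with

$$G_{ij}=\rho_{ij}\,C_i^\top B_j\qquad(i\ge j).$$

Under (3), the covariance of $v$ is $I+\kappa G$. A model with arbitrary invertible transitions, including rotations, takes the form (3) once their cumulative product is absorbed into $C_i$ and $Q_i$.

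The **static** case has $\alpha_i=1$ and $B_i=C_i=k_i$. It is Bayesian linear regression with prior $\mathcal N(0,\kappa I)$. Then $\hat v_i=k_i^\top\hat z_{i-1}$, where

$$\hat z_i=\Big(\kappa^{-1}I+\sum_{j\le i}k_jk_j^\top\Big)^{-1}\sum_{j\le i}k_jv_j .$$

## 3 The rule in continuous depth

### 3.1 An exact solution

We let the tokens themselves evolve under four heads, at width $2N+1$:

$$
\begin{aligned}
\dot v_i&=-\langle vB^\top\rangle^{(1)}_iC_i,\\
\dot C_i&=-\langle CB^\top\rangle^{(0)}_iC_i,\\
\dot B_i&=\langle BC^\top\rangle^{(0)}_iB_i-2\langle BB^\top\rangle^{(2)}_iC_i .
\end{aligned}\tag{4}
$$

The weights are constant over depth. They do not involve $T$, the gates, the $Q_i$ or $\kappa$.

**Theorem 1.** *Let $\lambda=1/2$. Take any $T$, any gates and any initial tokens, with kernel $G_0$. The maximal forward solution of (4) is defined on $[0,t_*)$, where $t_*=\sup\{t\ge0:I+tG_0\succ0\}$. Let $\Gamma(t)$ be the lower Cholesky factor of $I+tG_0$. Then*

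$$
v(t)=\Gamma(t)^{-1}v(0),\qquad G(t)=\Gamma(t)^{-1}G_0\Gamma(t)^{-\top},\qquad
\int_0^tB_i^\top C_i\,dt'=\ln\Gamma_{ii}(t)^2 .
$$

*If the tokens come from (3), then $t_*=\infty$, and at every position*

$$
v_i(\kappa)=e_i,\qquad \int_0^\kappa B_i^\top C_i\,dt=\ln\sigma_i^2 .
$$

One trajectory therefore passes through the Kalman filters of all signal levels. The inner product $B_i^\top C_i$, which scales the current-token term studied by Chang et al. (2026), is here the derivative of the log predictive variance. The trajectory of token $i$ thus determines both $\hat v_i$ and $\sigma_i$.

The proof has two steps. Let $\Lambda_{ij}=w_{ij}G_{ij}$ be the structured mask. For every $\lambda$, the flow gives $\dot G=-\Lambda G-G\Lambda^\top$. At $\lambda=1/2$ we also have $\Lambda+\Lambda^\top=G$, which yields a conservation law. Appendix A contains all proofs.

In the static case $B_i$ and $C_i$ remain equal, and (4) becomes a single head acting on $u_i=(k_i,v_i)$:

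$$
\dot u_i=-\langle uk^\top\rangle^{(0)}_ik_i .\tag{5}
$$

This flow is an instance of the spherical surrogate of Chang et al. (2026). Write a point of their sphere as $(x_0,\bar x)$ with $x_0>0$, and put $u=\bar x/x_0$. The tangent projection of $(0,y)$ moves $u$ with velocity $y/x_0$, so it suffices to multiply the $C$ projection by $x_0$. Their steps sum to one, which makes their depth $t$ equal to our depth $t/T$. Their limit is thus the regime of vanishing signal per token.

Variable steps $\Delta_i$ and parameters $\lambda_i$ give a current-token weight $\gamma_i=\lambda_i\Delta_i$ and a past-token weight $\eta_i=\gamma_i+(1-\lambda_{i+1})\Delta_{i+1}$. Multiplying token $i$ by $\sqrt{\eta_i}$ turns these weights into $\gamma_i/\eta_i$ and $1$. Theorem 1 applies to the rescaled tokens whenever $\lambda_i\Delta_i=(1-\lambda_{i+1})\Delta_{i+1}>0$.

### 3.2 Other values of $\lambda$

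**Proposition 1.** *Consider static inputs with $N=1$.*

*(a) Run (5) on the two tokens $(k,v)$ and $(q,0)$, with $k\ne0$ and $\lambda>0$. At depth $t$, the value of the second token is*

$$-q\,\frac vk\Big[1-(1+2\lambda tk^2)^{-1/(2\lambda)}\Big]+O(q^3).$$

*Its linear term equals $-q\hat z_1$ for all $(k,v)$ only if $\lambda=1/2$ and $t=\kappa$.*

*(b) Suppose that a surrogate without biases, of any width, outputs $e$ on all inputs near zero with $T\le2$. Then $\lambda=1/2$.*

Part (a) shows that changing $\lambda$ in our flow changes the predictor, and that no choice of depth undoes the change. Part (b) covers all weights but uses the normalization of $e_i$. Theorem 4 removes that dependence for the Euler rules.

## 4 The rule at finite depth

Throughout this section, $\kappa\ge2$ and $0<\varepsilon\le1/4$. A surrogate has **accuracy $\varepsilon$** if

$$\mathbb E\,(\mathrm{out}_i-e_i)^2\le\varepsilon^2$$

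for every $T$, every position $i$ and every model (3) with $G\preceq I$. The expectation is over $v$. This normalization allows arbitrarily long sequences. For example, if $\alpha_i\le\alpha<1$ and $\|B_i\|,\|C_i\|\le c$, then $\|G\|\le c^2(1+\alpha)/(1-\alpha)$.

### 4.1 One head for regression

Steps of geometrically growing size suffice to follow the flow (5).

**Theorem 2.** *Let $\lambda=1/2$, $c_N=1+\lceil\log_2(2N)\rceil$ and*

$$L\ge160\,c_N^2\ln^2(1+\kappa)/\varepsilon .$$

*Put $t_\ell=(1+\kappa)^{\ell/L}-1$. The $L$ layers*

$$u_i\leftarrow u_i-(t_{\ell+1}-t_\ell)\langle uk^\top\rangle^{(0)}_ik_i,\qquad \ell=0,\dots,L-1,$$

*followed by reading $v_i$, have accuracy $\varepsilon$ on static models.*

This network has width $N+1$ and one scalar parameter per layer. The features may be arbitrary vectors with $\sum_ik_ik_i^\top\preceq I$.

### 4.2 Optimal depth for the full filter

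When the hidden state drifts, we have no length-independent bound for direct steps of (4). We instead compute the Taylor coefficients of its solution in $t$ by Newton's method, and continue the series analytically to $t=\kappa$.

**Theorem 3.** *Let $\lambda\in(0,1)$. All implied constants below are absolute.*

*(a) For every $n\ge2$, some discrete surrogate with biases, $O(\log n)$ layers and width $Nn^{O(1)}$ outputs the Taylor polynomial of $\Gamma(\kappa)^{-1}v$ of degree $2n+1$ in the tokens. This holds for all $T$ and all gates.*

*(b) Some discrete surrogate with biases, $O(\log\kappa+\log\log(1/\varepsilon))$ layers and width $N(\kappa\log(1/\varepsilon))^{O(1)}$ has accuracy $\varepsilon$.*

*(c) Every discrete surrogate with accuracy $\varepsilon$, of any width and with any $\lambda\in[0,1]$, has*

$$L\ge\max\{\tfrac14\log_3\kappa,\ \log_3\ln(1/\varepsilon)\}-O(1).$$

The construction uses only the exponents $s=0,1,2$. The rule enters through one identity. Write $\langle\cdot\rangle=\langle\cdot\rangle^{(0)}$ and $\nu=\langle1\rangle$. For every scalar sequence $a$,

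$$
\langle\langle a\rangle\rangle+\langle\nu a\rangle-\nu\langle a\rangle+(1-2\lambda)\langle a\rangle=\lambda(1-\lambda)\,a .\tag{6}
$$

Two layers without decay can therefore separate the current token from the entire past. The right-hand side vanishes at the two Euler rules.

### 4.3 Where the Euler rules fail

We compare rules by a criterion that ignores the normalization of the output. Take static inputs with $N=1$ and $v_T=0$. A surrogate has **order $n$** if, for every $T$, the Taylor series at zero of

$$\mathrm{out}_T+k_T\hat z_{T-1}$$

has no monomial of total degree at most $2n+1$ whose degree in $k_T$ is at most one. The three targets $e_T$, $v_T-\hat v_T$ and $-\hat v_T$ all meet this condition for every $n$.

**Theorem 4.** *Let $\lambda\in\{0,1\}$.*

*(a) A discrete surrogate of order $n$ has at least $n$ layers, at any width and even with biases.*

*(b) No continuous surrogate without biases has every order, at any width.*

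For $\lambda\in(0,1)$, Theorem 3(a) gives order $n$ with $O(\log n)$ layers. For $\lambda=1/2$, the single head (5) has every order.

## 5 Related work

Chang et al. (2026) introduce the depth surrogate with a trapezoidal parameter and separate the diagonal of its mask from the entries below it. Our question and our model come from their paper. Vo et al. (2025) study the convergence and divergence of Mamba tokens over continuous depth. Dao and Gu (2024) identify structured masks with semiseparable matrices.

Without a causal mask, linear attention can precondition its features and solve regression in depth logarithmic in the condition number (von Oswald et al., 2023a; Fu et al., 2024). The layer in Theorem 2 is a causal form of the GD++ layer of von Oswald et al., with half weight on the diagonal. Gatmiry et al. (2024) prove logarithmic depth lower bounds, and Theorem 3(c) uses the same kind of degree argument. Under the usual causal mask, Ding et al. (2024) show that the gradient descent construction does not converge to least squares. Iterations with fixed keys do solve every prefix (von Oswald et al., 2023b), and MesaNet applies conjugate gradients to discounted ridge regression (von Oswald et al., 2026). These regression objectives have no process noise.

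Recent layers build a filter into the architecture (Shaj et al., 2026). Bui et al. (2026) approximate its covariance in order to keep parallel training. Exact filters admit an associative scan with $O(\log T)$ rounds of dense matrix operations (Särkkä and García-Fernández, 2021). We know of no earlier exact realization of the filter by the depth flow of causal linear heads.

Several ingredients are classical. Innovations are given by a Cholesky factor (Kailath et al., 2000). The triangle with half its diagonal appears in the derivative of that factor (Murray, 2016), and flows solved by factorization go back to the Toda lattice (Symes, 1982; Chu and Norris, 1988). The contribution of Theorem 1 is the realization (4), which uses only causal sums of vectors held by individual tokens. Our other proofs use product formulas for quasiseparable matrices (Eidelman and Gohberg, 1999) and the dyadic bound for triangular truncation (Kwapień and Pełczyński, 1970). At $\lambda\in\{0,1\}$, identity (6) is a case of the identity of Baxter (1960). Evaluating at a negative sequence length follows the idea of combinatorial reciprocity (Stanley, 1974).

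## 6 Discussion

A parameter can vanish from a continuum limit and still decide what a network computes on the grid. In the linear surrogate, equal endpoint weights give exact Bayesian filtering. This effect appears with no decay at all, so it differs from the short-horizon effect found by Chang et al. (2026).

Our constructions concern representation. They do not show that training finds these weights. The construction in Theorem 3 relies on cancellation between large terms, and we prove no floating-point guarantee for it or for (4). The lower bounds concern the surrogate (2). A full Mamba-3 block can form tokenwise products through its gate, its SwiGLU block or a head with its own fast decay. Theorem 4 also bounds Taylor order, which is a different measure from uniform error.

The main open problem is to obtain the guarantee of Theorem 2 for a drifting state: width $O(N)$, bounded activations and a depth independent of $T$.

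## A Proofs

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. For a symmetric matrix $S$, let $\operatorname{low}(S)$ be its strictly lower part plus half its diagonal. Then $\operatorname{low}(S)+\operatorname{low}(S)^\top=S$. Expanding the product gives, for any square matrix $Z$,

$$
R(Z):=(I-Z)(I+Z+Z^\top)(I-Z)^\top-I=-Z^2-ZZ^\top-(Z^\top)^2+Z(Z+Z^\top)Z^\top .\tag{A.1}
$$

### A.1 Proof of Theorem 1

*Closure.* For $i\ge j$, differentiating $G_{ij}=\rho_{ij}C_i^\top B_j$ along (4) gives

$$
\dot G_{ij}=-\rho_{ij}\sum_l(w_{il}-w_{jl})(C_i^\top B_l)(C_l^\top B_j)-2\rho_{ij}\sum_{l\le j}w_{jl}\rho_{jl}^2(C_i^\top B_l)(C_j^\top B_l).
$$

The first sum is supported on $j\le l\le i$, where $\rho_{ij}=\rho_{il}\rho_{lj}$. In the second sum, $\rho_{ij}\rho_{jl}^2=\rho_{il}\rho_{jl}$. In both, the decays and inner products combine to $G_{il}G_{lj}$. Hence

$$\dot G_{ij}=-\sum_l(w_{il}+w_{jl})G_{il}G_{lj}.$$

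Both sides are symmetric in $i$ and $j$, so $\dot G=-\Lambda G-G\Lambda^\top$. The first line of (4) reads $\dot v=-\Lambda v$.

*Conservation.* On the interval of existence, solve $\dot M=-\Lambda M$ with $M(0)=I$. The matrix $M$ is lower triangular, and

$$M_{ii}=\exp\Big(-\tfrac12\int_0^tG_{ii}\,dt'\Big)>0 .$$

Uniqueness for linear equations gives $v=Mv(0)$ and $G=MG_0M^\top$. The matrix $Y=M(I+tG_0)M^\top$ satisfies

$$\dot Y=-\Lambda Y-Y\Lambda^\top+G,\qquad Y(0)=I .$$

Since $\lambda=1/2$, we have $\Lambda+\Lambda^\top=G$. The constant $I$ solves this linear equation, so $Y\equiv I$. Thus $I+tG_0=M^{-1}M^{-\top}$, and uniqueness of the Cholesky factor gives $M=\Gamma^{-1}$. The three formulas follow.

*Existence.* The identity $Y=I$ forces $I+tG_0\succ0$, so the solution cannot reach $t_*$. Suppose that its maximal interval ends at $t_1<t_*$. The formula for $G(t)$ bounds $G$ on $[0,t_1)$. In (4), the terms with source token $i$ contribute $-\tfrac12G_{ii}$ times $v_i$, $C_i$ and $B_i$, respectively. The remaining terms are linear in token $i$, with coefficients determined by earlier tokens. By induction on $i$, each token solves a linear equation with bounded coefficients and stays bounded. This contradicts maximality.

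*Filtering.* Under (3), $\operatorname{Cov}(z_i,z_j)=\kappa\rho_{ij}\Pi_j$ for $i\ge j$. Hence $\kappa G_0$ is the covariance of $(C_i^\top z_i)_i$, so $G_0\succeq0$ and $t_*=\infty$. The vector $\xi=\Gamma(\kappa)^{-1}v$ is standard Gaussian. For each $i$, its first $i$ entries are an invertible linear function of $v_1,\dots,v_i$. The decomposition $v_i=\sum_{j<i}\Gamma_{ij}\xi_j+\Gamma_{ii}\xi_i$ therefore has first term $\hat v_i$. It follows that $\sigma_i=\Gamma_{ii}$ and $\xi_i=e_i$. ∎

### A.2 Proof of Proposition 1

(a) The first token satisfies $k(t)^2=k^2/(1+2\lambda tk^2)$ and keeps its ratio $v/k$. Write the second token as $(q(t),r(t))$. It is an odd function of $q$. To first order in $q$,

$$\dot q=-k(t)^2q(t),\qquad \dot r=(v/k)\,\dot q .$$

Integration gives the stated formula. Since $\hat z_1=(v/k)[1-(1+\kappa k^2)^{-1}]$, agreement requires $(1+2\lambda ta)^{1/(2\lambda)}=1+\kappa a$ for all $a>0$. The first two derivatives at $a=0$ give $t=\kappa$ and $\lambda=1/2$.

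(b) Write $x_i=(k_i,v_i)$. Without biases, the linear part of $u_i$ at any depth is a fixed linear function of $x_i$. Its cubic part arises by applying one head to these linear parts and then propagating by the tokenwise linear maps. The cubic part of the output is therefore $\sum_jw_{ij}f(x_j,x_i)$, where $f$ is quadratic in its first argument and linear in its second.

The cubic part of $e_i$ is

$$-\kappa\sum_{j<i}k_jv_jk_i-\tfrac\kappa2k_i^2v_i .$$

At $i=2$, the terms quadratic in $x_1$ give $f(x_1,x_2)=-\kappa k_1v_1k_2$. The case $i=1$ then gives $\lambda=1/2$. ∎

### A.3 Proof of Theorem 2

*Triangular truncation.* We first show that $\|\operatorname{low}(S)\|\le c_N\|S\|$ when $S\succeq0$ has rank at most $N$. Normalize $\|S\|=1$, so that $S_{ii}\le1$ and $\operatorname{tr}S\le N$. From left to right, cut the indices into maximal intervals of trace at most one. Two adjacent intervals have total trace above one, so there are at most $2N$ intervals.

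Each diagonal block of $\operatorname{low}(S)$ has Frobenius norm at most the trace of the corresponding block of $S$. The block diagonal part therefore has norm at most one. Repeatedly halving the list of intervals splits the remaining part into at most $\lceil\log_2(2N)\rceil$ matrices. Each consists of submatrices of $S$ on disjoint rows and columns, and so has norm at most one. This proves the bound.

*One layer.* The first $\ell$ layers multiply the stacked tokens by a lower triangular matrix $M_\ell$ that depends only on the features. Put

$$G_\ell=M_\ell GM_\ell^\top,\qquad Z_\ell=(t_{\ell+1}-t_\ell)\operatorname{low}(G_\ell),\qquad E_\ell=M_\ell(I+t_\ell G)M_\ell^\top-I .$$

Then $M_{\ell+1}=(I-Z_\ell)M_\ell$ and $E_0=0$, and

$$E_{\ell+1}=(I-Z_\ell)E_\ell(I-Z_\ell)^\top+R(Z_\ell).$$

We have $t_{\ell+1}-t_\ell=\tau(1+t_\ell)$, where $\tau=(1+\kappa)^{1/L}-1\le2\ln(1+\kappa)/L$. Since $G\preceq I$, we also have $(1+t_\ell)G_\ell\preceq I+E_\ell$. As long as $\|E_\ell\|\le1$, the truncation bound gives

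$$\|Z_\ell\|\le z:=4c_N\ln(1+\kappa)/L\le\tfrac12 .$$

By (A.1), $\|R(Z_\ell)\|\le4z^2$. Because $Z_\ell+Z_\ell^\top\succeq0$, we have $\|I-Z_\ell\|^2\le1+z^2$. Hence $\|E_{\ell+1}\|\le\|E_\ell\|+5z^2$. Induction gives $\|E_L\|\le5Lz^2\le\delta:=\varepsilon/2$.

*Error at one position.* The output is $Oe$, where $O=M_L\Gamma(\kappa)$. This matrix is lower triangular with positive diagonal, and $OO^\top=I+E_L$. Its eigenvalue $O_{ii}$ lies between its extreme singular values, so $|O_{ii}-1|\le\delta$.

Let $o$ hold the first $i-1$ entries of row $i$, and let $O'$ be the leading block of size $i-1$. Then $O'o$ is part of a column of $E_L$, and $O'O'^\top\succeq(1-\delta)I$. Thus $\|o\|^2\le\delta^2/(1-\delta)$. Since $e$ is standard Gaussian, the mean squared error is $\|o\|^2+(O_{ii}-1)^2\le4\delta^2=\varepsilon^2$. ∎

### A.4 Proof of Theorem 3

*Tokenwise products.* We have $\nu_i=i-1+\lambda$. At position $i$, the coefficient of $a_j$ on the left of (6) is

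$$(i-j-1+2\lambda)+(j-i)+(1-2\lambda)=0\qquad(j<i).$$

For $j=i$ it is $\lambda^2+(1-2\lambda)\lambda=\lambda(1-\lambda)$. This proves (6).

Let $x$ and $y$ be two coordinates of the tokens. Using the constant coordinate, one layer writes $\langle xy\rangle$ and $\nu x$ into unused coordinates. A second layer evaluates the left side of (6) for $a=xy$, divided by $\lambda(1-\lambda)$. Two layers thus compute $x_iy_i$.

For vectors of dimension at most $r$, we can therefore compute $x_i(b_i^\top c_i)$ with $O(1)$ layers and $O(r)$ new coordinates. Adding a multiple of this term to a head gives $\sum_j\rho_{ij}^sx_j(b_j^\top c_i)$ over either $j<i$ or $j\le i$, at the same cost.

*Products of masks.* Call a strictly lower triangular matrix $S$ **stored with rank $r$** if $S_{ij}=\rho_{ij}c_i^\top b_j$ for $i>j$, where token $i$ holds $b_i,c_i\in\mathbb R^r$. Call $D+S'+S''^\top$ stored if $S'$ and $S''$ are stored and token $i$ holds entry $i$ of the diagonal matrix $D$. Ranks add under sums. Multiplying by a stored diagonal matrix only rescales the vectors. For two stored strictly lower matrices,

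$$
(SS')_{ij}=\rho_{ij}\Big[\Big(\sum_{l<i}c'_lb_l^\top c_i\Big)^{\!\top}b'_j-c_i^\top\Big(\sum_{l\le j}b_lc_l'^\top b'_j\Big)\Big]\qquad(i>j),
$$

$$
(SS''^\top)_{ij}=\rho_{ij}\,c_i^\top\Big(\sum_{l<j}\rho_{jl}^2\,b_lb_l''^\top c''_j\Big)\qquad(i\ge j).
$$

Exchanging $S$ and $S''$ gives the upper part of $SS''^\top$. The previous step computes every vector in parentheses, and also the diagonal of $SS''^\top$.

Suppose now that $X$ is lower triangular and that $X$ and $Y$ are stored with rank $r$. These formulas store $XY$ with rank $O(r)$, using $O(1)$ layers and $O(r)$ new coordinates. By transposition, the same holds for $YX^\top$. The matrix $X$ can also be applied to a scalar channel at this cost, using $s=1$.

*Newton's method.* Fix a real number $t$. Starting from $E_0=tG$ and $M_0=I$, put

$$X_p=I-\operatorname{low}(E_p),\qquad E_{p+1}=X_p(I+E_p)X_p^\top-I,\qquad M_{p+1}=X_pM_p .$$

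The matrix $E_0$ is stored with rank $N$ after $O(1)$ layers. Hence $O(p)$ layers of width $N2^{O(p)}$ compute $M_pv$.

For fixed tokens, $E_p$ is a polynomial in $t$ of degree at most $3^p$, and $M_p$ has degree below $3^p$. Since $E_{p+1}=R(\operatorname{low}(E_p))$, equation (A.1) gives $E_p=O(t^{2^p})$ as $t\to0$. Moreover, $M_p(I+tG)M_p^\top=I+E_p$. For small $t$, the matrix $M_p\Gamma(t)$ is therefore the Cholesky factor of $I+E_p$. Smoothness of that factor at $I$ yields

$$M_p=\Gamma(t)^{-1}+O(t^{2^p}).$$

Write $\Gamma(t)^{-1}=\sum_jt^jM^{[j]}$, and take the least $p$ with $2^p>n$. Run the construction in parallel at $3^p$ distinct values of $t$. By polynomial interpolation, a linear readout gives any fixed linear combination of $M^{[0]}v,\dots,M^{[n]}v$. The term $M^{[j]}v$ is homogeneous of degree $2j+1$ in the tokens. The combination with coefficients $\kappa^j$ proves (a).

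*Analytic continuation.* Assume $0\preceq G\preceq I$, and let $G_{[i]}$ be the leading $i\times i$ block. Let $r(t)$ be the last row of $(I+tG_{[i]})^{-1}$, and let $f(t)$ be the last entry of $r(t)$. Row $i$ of $\Gamma(t)^{-1}$ equals $r(t)/\sqrt{f(t)}$, padded with zeros. By the spectral theorem,

$$f(t)=\int\frac{d\mu(a)}{1+ta}$$

for a probability measure $\mu$ on $[0,1]$.

For $|\zeta|<1$, substitute $\omega=(1+\zeta)/(1-\zeta)$ and $t=\omega^2-1$. Then

$$1+ta=\omega g_a,\qquad g_a=(1-a)\omega^{-1}+a\omega .$$

On $|\zeta|\le\varrho<1$, put $\theta=(1-\varrho)/(1+\varrho)$. Both $\omega$ and $\omega^{-1}$ have real part at least $\theta$ and modulus at most $1/\theta$. By convexity, so does $g_a$. It follows that $\|r\|\le\theta^{-2}$ and $\operatorname{Re}(\omega f)\ge\theta^3$, so $|f|\ge\theta^4$. The row $r/\sqrt f$ is thus analytic in the unit disc, with norm at most $\theta^{-4}$ on $|\zeta|\le\varrho$.

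The value $t=\kappa$ corresponds to $\omega_0=\sqrt{1+\kappa}$ and $\zeta_0=(\omega_0-1)/(\omega_0+1)$. Choose $\varrho$ so that $\theta=1/(2\omega_0)$. Then

$$\frac{\zeta_0}{\varrho}=1-\frac{2\omega_0}{2\omega_0^2+\omega_0-1}\le1-\theta .$$

By Cauchy's estimate, truncating the series in $\zeta$ after degree $n$ changes the row at $\zeta_0$ by at most $\theta^{-5}e^{-n\theta}$. Since $\operatorname{Cov}(v)\preceq\omega_0^2I$, the root mean squared error of the output is at most $\theta^{-6}e^{-n\theta}$. This is at most $\varepsilon$ for some $n=O(\sqrt\kappa\log(\kappa/\varepsilon))$.

Because $t=0$ at $\zeta=0$, the truncated series is a linear combination of $M^{[0]},\dots,M^{[n]}$ with coefficients depending only on $\kappa$ and $n$. The network above applies it to $v$, which proves (b).

*Lower bound.* Take $T=1$, and let $B_1=C_1$ be $k$ times a fixed unit vector, with $|k|\le1$. The output is a polynomial in $(k,v)$ of degree at most $d=3^L$. Here $v\sim\mathcal N(0,1+\kappa k^2)$, so $\mathbb E[v\cdot\mathrm{out}]$ is a polynomial in $k$ of degree at most $d+1$. Write its even part as $P(k^2)$, so that $\deg P\le d$. Accuracy and Cauchy–Schwarz give

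$$\big|P(a)-\sqrt{1+\kappa a}\big|\le\varepsilon\sqrt{1+\kappa a}\qquad(0\le a\le1).$$

If $\kappa\ge8$, then $P(8/\kappa)-P(0)\ge1$. Markov's inequality on $[0,1]$ states that $\max|P'|\le2d^2\max|P|$. It gives $\kappa/8\le4d^2\sqrt{1+\kappa}$, so $d=\Omega(\kappa^{1/4})$. For $\kappa<8$ this bound is trivial.

Next, the polynomial $P(a)^2-1-\kappa a$ has degree at most $2d$. Its modulus is at most $9\varepsilon$ on $[0,2/\kappa]$, and its value at $-2/\kappa$ is at least one. By Chebyshev's extremal inequality, a polynomial of degree at most $2d$ bounded by one on $[-1,1]$ has modulus at most $6^{2d}$ at $-3$. Thus $1\le9\varepsilon\,6^{2d}$. Together with $d\ge1$, this gives $d=\Omega(\ln(1/\varepsilon))$ and proves (c). ∎

### A.5 Proof of Theorem 4

Use $m$ copies of the static token with $k_i=v_i=k$, followed by $j$ copies of $(q,0)$. At the last token,

$$-q\hat z_{T-1}=-q\,\frac{\kappa mk^2}{1+\kappa mk^2}+O(q^3).$$

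For a surrogate of order $n\ge1$, the coefficient of $qk^{2n}$ in the last output is therefore

$$(-\kappa m)^n\qquad\text{for all }m,j\ge1.\tag{A.2}$$

All gates equal one. A layer thus has the form $F(u)_i=Au_i+\Theta(\langle uu^\top\rangle_i)u_i$, for a linear map $\Theta$ on matrices.

*The rule $\lambda=0$.* Take $m=j=1$. The first token reads a zero state, so its vector stays affine in $k$. The second token evolves linearly, by matrices of degree at most two in $k$. After $L$ layers, the output has degree at most $2L$ in $k$, and (A.2) forces $n\le L$.

In continuous depth, the second token solves a linear differential equation with coefficients polynomial in $k$. Its output is an entire function of $k$. It cannot have the coefficients $(-\kappa)^n$ for all $n$.

*The rule $\lambda=1$, discrete depth.* For a polynomial $P$, the sum $\sum_{l=1}^mP(l)$ is a polynomial in $m$. This polynomial equals $0$ at $m=0$ and $-P(0)$ at $m=-1$.

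Let $U(i)$ be the vector of token $i$ in the first block, and let $V(m,j)$ be the vector of token $m+j$. One layer adds

$$AU(i)+\Theta\Big(\sum_{l=1}^iU(l)U(l)^\top\Big)U(i)$$

to $U(i)$, and adds

$$AV(m,j)+\Theta\Big(\sum_{l=1}^mU(l)U(l)^\top+\sum_{l=1}^jV(m,l)V(m,l)^\top\Big)V(m,j)$$

to $V(m,j)$. By induction over layers, $U$ and $V$ are polynomials in the indices and in $(k,q)$. Both updates and (A.2) are then polynomial identities, valid at all integers.

At $i=0$ the sum in the first update vanishes, so $U(0)$ stays affine in $k$. At $(m,j)=(-1,0)$ the second update becomes

$$\big[A-\Theta\big(U(0)U(0)^\top\big)\big]V(-1,0).\tag{A.3}$$

The matrix in brackets has degree at most two in $k$. After $L$ layers, $V(-1,0)$ has degree at most $2L$ in $k$. By (A.2), its readout contains $qk^{2n}$ with coefficient $\kappa^n\ne0$. Hence $n\le L$.

*The rule $\lambda=1$, continuous depth.* Without biases, the power series of $U$ and $V$ in $(k,q)$ have no constant term. The coefficient of each monomial solves a linear differential equation with matrix $A(t)$. Its forcing involves only coefficients of lower degree. By induction on the degree, each coefficient is a polynomial in the indices, of degree bounded uniformly in $t$.

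We may therefore evaluate at the same indices as above, now in formal power series. The vector $U(0)$ is linear in $k$, and $V(-1,0)$ solves the linear differential equation with right-hand side (A.3). The formal solution of that equation is unique. It is the Taylor series of the actual solution, which is entire in $k$. If the surrogate had every order, (A.2) would give its readout the coefficient $\kappa^n$ at $qk^{2n}$ for every $n$. This is impossible for an entire function. ∎
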